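# Optimal Memory of Hybrid Methods for Sequences of Lipschitzian Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $L$-Lipschitzian pseudocontractions $T_0,T_1,\dots$ of an infinite-dimensional real Hilbert space, with $L\ge1$, have a common fixed point, and that $T_n$ is available only at step $n$. The shrinking projection method then converges in norm with vanishing residuals, but it stores one more vector at every step. We determine how many vectors a deterministic, coordinate-free method needs, allowing it unlimited computation and unlimited scalar storage. No bounded number is enough, even for projections onto hyperplanes, whereas any unbounded growth is enough. Suppose also that a common fixed point lies within distance one of the initial point. Keeping the $\ell^p$ norm of the residuals and the $p$-variation of the iterates below a fixed, sufficiently large constant for $N$ steps then takes $\Theta(\log N)$ vectors if $p=2$, and $\log\log N/\log(p-1)+O(1)$ vectors if $2<p<\infty$. One hybrid algorithm, with different choices of its parameters, attains all these bounds.

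## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of a mapping $T$. A mapping $T:C\to C$ is *pseudocontractive* if

$$\langle (I-T)x-(I-T)y,\,x-y\rangle\ge0,\qquad \forall x,y\in C. \tag{1.1}$$

Nonexpansive mappings, and in particular metric projections, have this property.

Mann's iteration can fail for a Lipschitzian pseudocontraction [1], and Ishikawa's convergence theorem [2] assumes compactness. Hybrid methods obtain strong convergence without compactness by projecting the initial point onto an outer approximation of the solution set. They come in two main forms. The CQ method goes back to Haugazeau [3] and uses two half-spaces at each step; see [4–6], and [7] for pseudocontractions. The shrinking projection method of Takahashi, Takeuchi and Kubota [8] keeps every half-space it has generated. For pseudocontractions it reads as follows, with $x_0\in C_0=C$:

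$$\begin{aligned}
y_n&=(1-\alpha)x_n+\alpha T_nx_n,\\
C_{n+1}&=\{z\in C_n:\ \alpha\|(I-T_n)y_n\|^2\le2\langle x_n-z,(I-T_n)y_n\rangle\},\\
x_{n+1}&=P_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}$$

Yao, Liou and Marino [9] introduced this scheme for one mapping. Ceng and Wen extended it to finite families and allowed a vanishing perturbation. The following is a special case of their result.

**Theorem CW** (see [10]). *Let $\{T_n\}$ run cyclically through $N$ $L$-Lipschitzian pseudocontractive self-mappings of $C$ whose common fixed point set $\Omega$ is nonempty. If $0<\alpha<1/(L+1)$, then the sequence (1.2) converges strongly to $P_\Omega x_0$.*

Keeping all the half-spaces gives more than Theorem CW states. Let $\{T_n\}$ be an arbitrary sequence of such mappings with $\Omega=\bigcap_nF(T_n)\neq\emptyset$, and put $s_n=\|x_n-x_0\|^2$. The sets $C_n$ are nested and contain $\Omega$, so $s_n\le d(x_0,\Omega)^2$ and

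$$\|x_n-x_j\|^2\le s_n-s_j\quad(j\le n),\qquad \|x_n-T_nx_n\|\le\frac{2\|x_{n+1}-x_n\|}{\alpha(1-\alpha(L+1))}. \tag{1.3}$$

Thus the iterates converge in norm, their $2$-variation is bounded, and the residuals are square summable. These conclusions do not depend on the number or the order of the mappings. By contrast, the standard theory of methods that discard or aggregate half-spaces requires the weak cluster points of the iterates to lie in $\Omega$; see [5, 11].

The price of (1.3) is that $n$ vectors are stored after $n$ steps. In this paper we determine how much of this storage is necessary. We allow a class of methods much larger than the hybrid ones. To describe it, take $C=H$ and $x_0=0$, fix $L\ge1$, and let $\mathcal T_L$ be the class of $L$-Lipschitzian pseudocontractions of $H$.

**Definition 1.1.** A *method with memory $\{m_n\}$* consists of an arbitrary set $S$, an initial record $\omega_0\in S$, an initial list $v_0\in H^{m_0}$ with first entry $0$, and maps

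$$\Phi_n:H^{m_n}\times S\times\mathcal T_L\to H^{m_{n+1}}\times S .$$

These maps must be coordinate-free: for every surjective linear isometry $U$ of $H$,

$$\Phi_n(v,\omega,T)=(v^+,\omega^+)\quad\Longrightarrow\quad\Phi_n(Uv,\omega,UTU^{-1})=(Uv^+,\omega^+). \tag{1.4}$$

The method runs by $(v_{n+1},\omega_{n+1})=\Phi_n(v_n,\omega_n,T_n)$. Its iterate $x_n$ is the first entry of $v_n$.

Only the vectors carried from one step to the next are counted. Within a step, the method knows the whole mapping $T_n$. The record may hold any amount of exact scalar information, and $\Phi_n$ need not be continuous. The usual Mann, Ishikawa, Halpern, inertial and CQ schemes are methods with bounded memory in this sense.

**Definition 1.2.** A method is *convergent* if $\{x_n\}$ converges strongly and $\|x_n-T_nx_n\|\to0$ for every sequence in $\mathcal T_L$ with a common fixed point. It is *$(p,K)$-stable up to time $N$* if

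$$\sum_{n<N}\|x_n-T_nx_n\|^p\le K^p,\qquad \sum_{i<r}\|x_{n_{i+1}}-x_{n_i}\|^p\le K^p \tag{1.5}$$

for all $0\le n_0<\dots<n_r\le N$, whenever $T_0,\dots,T_{N-1}\in\mathcal T_L$ have a common fixed point in the closed unit ball.

No uniform rate of convergence is possible here, because an informative mapping may arrive arbitrarily late. Stability gives the usual substitute, a bound on fluctuations (compare [12]): the iterates make at most $(K/\varepsilon)^p$ successive moves of length $\varepsilon$ or more. By (1.3), the scheme (1.2) is convergent and is $(2,K)$-stable with $K$ independent of $N$.

For infinite-dimensional $H$ and fixed, sufficiently large $K$, we prove the following.

| Requirement | Necessary and sufficient memory |
|---|---|
| Convergence | unbounded, with arbitrarily slow growth |
| $(p,K)$-stability up to time $N$, $2<p<\infty$ | $\log\log N/\log(p-1)+O(1)$ |
| $(2,K)$-stability up to time $N$ | $\Theta(\log N)$ |

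The lower bounds are the main contribution, and they hold already for projections onto hyperplanes. The last two apply to the first sweep through a cyclic family of $N$ mappings, which is the setting of Theorem CW. The upper bounds come from a hybrid algorithm that retains a few earlier iterates as checkpoints.

Earlier lower bounds are of a different kind. Pang [13] bounds the rate of Haugazeau's particular algorithm from below. The memory bounds for streaming linear problems and convex optimization in [14, 15] count bits in terms of the dimension. Our proofs adapt three ideas from other subjects. The first is that the maximal reach of a hinged chain equals the length of a shortest path through its hinges (Borcea and Streinu [16]). The second is the locking sequence argument of Blum and Blum [17]. The third is the study of $p$-variation through uniformly close paths of finite length (see [18]).

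We need three elementary lemmas. Two finite lists of vectors, possibly in different Hilbert spaces, are *congruent*, written $\cong$, if they have the same Gram matrix. The first lemma is standard linear algebra.

**Lemma 1.3.** *Congruent lists in the same Hilbert space differ by a surjective linear isometry. If $(a_1,\dots,a_r)\cong(a_1',\dots,a_r')$ and the second list lies in a space $H_0$ with $\dim H_0>r$, then for every vector $a$ in the first space there is $a'\in H_0$ with $(a_1,\dots,a_r,a)\cong(a_1',\dots,a_r',a')$.*

**Lemma 1.4.** *Every real $M\times M$ matrix $E$ satisfies $\operatorname{rank}(I+E)\ge M-\sum_{k,l}|E_{kl}|$.*

*Proof.* Let $P$ be the orthogonal projection onto $\ker(I+E)$. Then $P=-EP$ and $|P_{kl}|\le1$. Hence $\dim\ker(I+E)=-\operatorname{tr}(EP)\le\sum_{k,l}|E_{kl}|$. □

Let $V_n$ be finite-dimensional subspaces of a Hilbert space $X$, and let $x_n\in V_n$. A *path* on an integer interval $[a,b]$ is a sequence $u_n\in V_n$, $a\le n\le b$. Its *length* is $\sum_{a\le n<b}\|u_{n+1}-u_n\|$. Let $D(a,b)$ be the least length of a path with $u_a=x_a$ and $u_b=x_b$. This minimum is attained, and $D(a,b)\ge\|x_b-x_a\|$.

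**Lemma 1.5.** *For $a<b$ there are $\xi_a,\dots,\xi_{b-1}\in X$ of norm at most one such that*

$$\xi_n-\xi_{n-1}\perp V_n\quad(a<n<b),\qquad \langle\xi_{b-1},x_b\rangle-\langle\xi_a,x_a\rangle=D(a,b). \tag{1.6}$$

*Proof.* In the $\ell^1$-sum of $b-a$ copies of $X$, the number $D(a,b)$ is the distance from $(x_{n+1}-x_n)_n$ to the subspace

$$\{(u_{n+1}-u_n)_n:\ u_n\in V_n,\ u_a=u_b=0\}.$$

By the Hahn–Banach theorem, some functional $(\xi_n)$ with $\max_n\|\xi_n\|\le1$ vanishes on this subspace and takes the value $D(a,b)$ at $(x_{n+1}-x_n)_n$. Summation by parts gives both assertions. □

## 2. Main Results

We begin with the algorithm. For $w\in H$, put $Q(w)=\{z\in H:\langle z-w,w-x_0\rangle\ge0\}$. Then

$$\|z-w\|^2\le\|z-x_0\|^2-\|w-x_0\|^2,\qquad\forall z\in Q(w). \tag{2.1}$$

**Algorithm 2.1.** Let $T_n:C\to C$ be $L$-Lipschitzian pseudocontractions. Put $\alpha=1/(2L+2)$ and fix positive numbers $h_0>h_1>\cdots$ tending to $0$. Take $x_0\in C$, and set $w_{k,0}=x_0$ for all $k\ge0$.

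If $\|x_n-T_nx_n\|\le1/(n+1)$, put $x_{n+1}=x_n$. Otherwise call step $n$ *active* and put

$$\begin{aligned}
y_n&=(1-\alpha)x_n+\alpha T_nx_n,\\
C_n&=\{z\in C:\ \langle y_n-T_ny_n,\,y_n-z\rangle\ge0\},\\
Q_n&=Q(x_n)\cap\bigcap_{k\ge0}Q(w_{k,n}),\\
x_{n+1}&=P_{C_n\cap Q_n}x_0 .
\end{aligned}\tag{2.2}$$

In both cases, writing $s_n=\|x_n-x_0\|^2$, update the checkpoints by

$$w_{k,n+1}=\begin{cases}w_{k,n}&\text{if }\lfloor s_{n+1}/h_k\rfloor=\lfloor s_n/h_k\rfloor,\\ x_{n+1}&\text{otherwise.}\end{cases}\tag{2.3}$$

Part (i) of the next theorem shows that only finitely many distinct half-spaces occur in $Q_n$.

**Theorem 2.2.** *In Algorithm 2.1, assume that $\Omega=\bigcap_nF(T_n)\ne\emptyset$. Put $R=d(x_0,\Omega)$ and $\gamma=1/(6L+6)$. Then the algorithm is well defined, and the following hold.*

(i) *For $n\ge1$, we have $w_{k,n}=x_n$ whenever $h_k\le\gamma^2/n^2$. So, apart from $x_0$, it suffices to store*

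$$m_n=1+\#\{k:\ h_k>\gamma^2/n^2\} \tag{2.4}$$

*vectors.*

(ii) *The sequence $\{x_n\}$ converges strongly, and $\sum_n\|x_n-T_nx_n\|^2\le2+R^2/\gamma^2$. If every mapping in $\{T_n\}$ occurs infinitely often, in any order, then the limit is $P_\Omega x_0$.*

(iii) *If $R\le1$ and $h_k=b^{-k}$ for an integer $b\ge2$, then $\sum_i\|x_{n_{i+1}}-x_{n_i}\|^2\le8b$ for every increasing sequence $\{n_i\}$.*

(iv) *If $R\le1$, $2<p<\infty$, and $h_k=r_k^2$ with $r_k=2^{-k-(p-1)^k}$, then $\sum_i\|x_{n_{i+1}}-x_{n_i}\|^p\le4^p/(1-2^{2-p})$ for every increasing sequence $\{n_i\}$.*

*Proof.* By (1.1), $\Omega\subset C_n$. Every checkpoint $w_{k,n}$ is one of $x_0,\dots,x_n$. Induction and the variational characterization of the projection therefore give $\Omega\subset Q(x_n)$ for all $n$. Hence the algorithm is well defined, and $s_n\le R^2$ by (2.1).

Induction also gives $x_n\in Q(w_{k,n})$ and $x_{n+1}\in Q(x_n)\cap Q(w_{k,n})$, whether or not step $n$ is active. Put $s_{k,n}=\|w_{k,n}-x_0\|^2$. By (2.3), $\lfloor s_{k,n}/h_k\rfloor=\lfloor s_n/h_k\rfloor$. So (2.1) yields

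$$\begin{gathered}
\|x_{n+1}-x_n\|^2\le s_{n+1}-s_n,\qquad \|w_{k,n+1}-w_{k,n}\|^2\le s_{k,n+1}-s_{k,n},\\
\|x_n-w_{k,n}\|^2\le s_n-s_{k,n}<h_k .
\end{gathered}\tag{2.5}$$

Consider an active step and write $A=I-T_n$. Then $\|Ay_n-Ax_n\|\le\frac12\|Ax_n\|$. Since $x_{n+1}\in C_n$,

$$\tfrac32\|Ax_n\|\,\|x_n-x_{n+1}\|\ge\langle Ay_n,x_n-x_{n+1}\rangle\ge\langle Ay_n,x_n-y_n\rangle\ge\tfrac\alpha2\|Ax_n\|^2 .$$

Consequently, at every active step,

$$s_{n+1}-s_n\ge\gamma^2\|x_n-T_nx_n\|^2>\gamma^2/(n+1)^2. \tag{2.6}$$

(i) If $h_k\le\gamma^2/n^2$, then by (2.6) every active step before time $n$ resets the $k$th checkpoint. The other steps change nothing.

(ii) The residual bound follows from (2.6) and $\sum_n(n+1)^{-2}<2$. The $k$th checkpoint changes at most $R^2/h_k$ times. By (2.5), the iterates eventually stay in a ball of radius $\sqrt{h_k}$. Since $k$ is arbitrary, they converge to some $x^*$. If every mapping recurs infinitely often, then $x^*\in\Omega$ by continuity. As $\Omega\subset Q(x^*)$, we get $x^*=P_\Omega x_0$.

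(iii) Let $j<n$ and $\Delta=s_n-s_j$. If $\Delta=0$, then $x_n=x_j$. Otherwise choose $k$ with $h_k\le\Delta<bh_k$. Between times $j$ and $n$ the $k$th checkpoint jumps at most $b$ times. By (2.5), the squares of these jumps sum to at most $\Delta+h_k\le2\Delta$. Hence

$$\|x_n-x_j\|\le2\sqrt{h_k}+\sqrt{2b\Delta}\le\sqrt{8b\,(s_n-s_j)} .$$

Squaring and summing proves (iii).

(iv) The $k$th checkpoint jumps at most $r_k^{-2}$ times, and the squares of its jumps sum to at most $1$. It therefore travels a total distance of at most $1/r_k$. Put $d_i=\|x_{n_{i+1}}-x_{n_i}\|$, so that $d_i\le2=4r_0$. If $d_i>4r_{k+1}$, then by (2.5) checkpoint $k+1$ moves at least $d_i/2$ between times $n_i$ and $n_{i+1}$. So the sum of all such $d_i$ is at most $2/r_{k+1}$. Grouping the nonzero $d_i$ according to $4r_{k+1}<d_i\le4r_k$, we obtain

$$\sum_id_i^p\le\sum_{k\ge0}(4r_k)^{p-1}\frac2{r_{k+1}}=4^p\sum_{k\ge0}2^{-(p-2)k}.$$

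This completes the proof. □

We turn to the lower bounds. Fix a method with $m_n\le m$ at all times under consideration, and assume $\dim H\ge m+3$. We apply it to the projections $T_n=P_{G_n}$ onto hyperplanes

$$G_n=\{x:\langle g_n,x\rangle=\beta_n\},\qquad\|g_n\|=1 .$$

The reflection in the span of $v_n$ and $g_n$ fixes $v_n$ and commutes with $P_{G_n}$. By (1.4), it fixes $v_{n+1}$. So the entries of $v_{n+1}$ are linear combinations of $g_n$ and the entries of $v_n$. By (1.4) and Lemma 1.3, their coefficients and the record $\omega_{n+1}$ can be written as functions of $n$, $\omega_n$, $\beta_n$ and the Gram matrix of $(v_n,g_n)$.

Every Gram matrix of this size occurs in $H$. We can therefore use the same functions to run the method on hyperplanes of $X=\ell^2$, starting from a list congruent to its initial list. For such a run, let $V_n$ be the span of $v_n$, so that $\dim V_n\le m$. Paths and $D(a,b)$ refer to these subspaces and to the iterates $x_n$. Note that $V_n$ is contained in the span of $v_0,g_0,\dots,g_{n-1}$.

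The next lemma shows that a run can be bent along the subspaces $V_n$, without the method noticing, so that $D$ becomes an actual displacement.

**Lemma 2.3.** *Let $\{G_n\}$ be a finite or infinite sequence of hyperplanes of $X$ with a common point $q$, where $\|q\|\le\frac12$. Let $n_0<n_1<\cdots$ be times of the corresponding run. Then there are hyperplanes $G_n'=\{x\in H:\langle g_n',x\rangle=\beta_n\}$, with a common point in the unit ball, whose run $\{v_n'\}$ stays in a subspace of dimension $m+3$ and satisfies*

$$(v_n',g_n')\cong(v_n,g_n),\qquad \|x'_{n_{i+1}}-x'_{n_i}\|\ge\tfrac12D(n_i,n_{i+1}). \tag{2.7}$$

*In particular, $d(x_n',G_n')=d(x_n,G_n)$.*

*Proof.* By adding times, we may assume that the intervals $[n_i,n_{i+1})$ cover all steps. Enlarge $X$ by two orthonormal vectors $e,e'$ orthogonal to $X$, and put $\hat q=q+\frac12e$. Let $H_0\subset H$ be a subspace of dimension $m+3$ containing the initial list $v_0'$. By Lemma 1.3, choose $q'\in H_0$ with $(v_0',q')\cong(v_0,\hat q)$. Then $\|q'\|<1$.

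Let $a=n_i$ and $b=n_{i+1}$. Suppose that the run in $H$ has been built up to time $a$, with $v_a'$ in $H_0$ and $(v_a',q')\cong(v_a,\hat q)$. Take $\xi_a,\dots,\xi_{b-1}$ from Lemma 1.5 and put

$$\hat\xi_n=\tfrac12\xi_n-\langle\xi_n,q\rangle e+c_ne'.$$

The sum of the first two terms has squared norm at most $\frac12$, so we can choose $c_n$ to make $\|\hat\xi_n\|=1$. We also have $\langle\hat\xi_n,\hat q\rangle=0$. Together with (1.6), this gives

$$(v_n,\hat q,\hat\xi_{n-1})\cong(v_n,\hat q,\hat\xi_n),\qquad a<n<b. \tag{2.8}$$

Choose $\zeta\in H_0$ with $(v_a',q',\zeta)\cong(v_a,\hat q,\hat\xi_a)$. Suppose that $a\le n<b$ and $(v_n',q',\zeta)\cong(v_n,\hat q,\hat\xi_n)$. These lists have at most $m+2$ entries, so Lemma 1.3 provides $g_n'\in H_0$ with

$$(v_n',q',\zeta,g_n')\cong(v_n,\hat q,\hat\xi_n,g_n).$$

Then $\langle g_n',q'\rangle=\langle g_n,\hat q\rangle=\beta_n$, so $q'\in G_n'$. The two runs use the same coefficients and produce the same record. Hence $v'_{n+1}$ lies in $H_0$ and

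$$(v_{n+1}',q',\zeta)\cong(v_{n+1},\hat q,\hat\xi_n).$$

By (2.8), this construction continues up to time $b$. There we have $(v_b',q')\cong(v_b,\hat q)$, as needed for the next interval. Moreover,

$$\|x_b'-x_a'\|\ge\langle\zeta,x_b'-x_a'\rangle=\langle\hat\xi_{b-1},x_b\rangle-\langle\hat\xi_a,x_a\rangle=\tfrac12D(a,b).$$

This completes the proof. □

Now we show that bounded memory is incompatible with convergence.

**Theorem 2.4.** *Consider a method with $m_n\le m$ for all $n$, and let $\dim H\ge m+3$. Assume that $d(x_n,G_n)\to0$ for every eventually constant sequence of hyperplanes with a common point in the unit ball. Then there is a sequence of hyperplanes with a common point in the unit ball for which $\{x_n\}$ does not converge, even weakly.*

*Proof.* Suppose that the iterates always converge weakly. We work with runs in $X$ whose hyperplanes have a common point of norm at most $\frac12$. The runs provided by Lemma 2.3 are finite-dimensional, so they converge in norm. Therefore

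$$D(n_i,n_{i+1})\to0\quad\text{for every infinite increasing sequence }\{n_i\}. \tag{2.9}$$

The hypothesis on eventually constant sequences also holds in $X$. Indeed, if the sequence is constant from time $n$ on, apply Lemma 2.3 to $G_0,\dots,G_n$ and then repeat $G_n'$. By induction, $(v_j',g_n')\cong(v_j,g_n)$ for all $j\ge n$.

For a finite sequence $\sigma$ of hyperplanes, let $|\sigma|$ be its length, and let $c(\sigma)$ be the squared distance from $0$ to its intersection. For the empty sequence put $c(\sigma)=0$.

*Step 1. Let $c(\sigma)<\eta\le\frac14$ and $\varepsilon>0$. There is an extension $\tau$ of $\sigma$ with $c(\tau)<\eta$ such that*

$$D(|\tau|,|\rho|)\le\varepsilon\quad\text{for every extension $\rho$ of $\tau$ with }c(\rho)<\eta. \tag{2.10}$$

*Moreover, $x_{|\tau|}$ lies within $\varepsilon$ of every hyperplane of $\tau$.*

If there were no such $\tau$, repeated extension would produce an infinite sequence violating (2.9). By weak compactness, its hyperplanes would have a common point of norm at most $\frac12$, which is a contradiction.

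For the last assertion, take a hyperplane $G$ of $\tau$ and append it indefinitely. This does not change $c$. Hence $\|x_n-x_{|\tau|}\|\le\varepsilon$ for $n\ge|\tau|$, while $d(x_n,G)\to0$.

*Step 2.* Put $\theta=1/(2m+2)^2$. We prove the following statement by induction on $k\ge0$.

*Let $c(\sigma)<\eta\le\frac14$ and $\ell,\varepsilon>0$. There is an extension $\rho$ of $\sigma$, with $c(\rho)<\eta$, that has the following property. For any weights $\lambda_t\ge0$, $|\sigma|\le t<|\rho|$, of sum at most $\ell$, there are a time $n\in[|\sigma|,|\rho|]$, points $z_0,\dots,z_k\in V_n$ and vectors $f_1,\dots,f_k\in X$ such that:*

(a) *each $z_j$ lies within $\varepsilon$ of every hyperplane of $\sigma$;*

(b) *$|\langle f_i,z_j\rangle-1|\le\theta$ for $i\le j$, and $|\langle f_i,z_j\rangle|\le\theta$ for $i>j$;*

(c) *$|\langle f_i,u_n\rangle|\le\theta$ for all $i$ and every path $u$ on $[|\sigma|,n]$ with $\|u_{t+1}-u_t\|\le\lambda_t$.*

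For $k=0$, take $\rho=\tau$ from Step 1, $n=|\tau|$ and $z_0=x_n$.

Assume the statement for $k$, and let $\sigma,\eta,\ell,\varepsilon$ be given. Obtain $\tau_0$ from Step 1 with $\varepsilon/2$ in place of $\varepsilon$, and put $a=|\tau_0|$. Choose an integer $B$ so large that

$$\delta:=\Big(\frac{\eta-c(\tau_0)}{2B}\Big)^{1/2}\quad\text{satisfies}\quad\frac{\ell+\varepsilon}{B}\le\theta\delta . \tag{2.11}$$

Put $\eta_r=c(\tau_0)+2r\delta^2$, so that $\eta_B=\eta$. We construct successive extensions $\tau_1,\dots,\tau_B$ with $c(\tau_r)<\eta_r$.

Given $\tau_{r-1}$, choose a unit vector $e_r$ orthogonal to $v_0$ and to all normals in $\tau_{r-1}$. Then $e_r\perp V_{|\tau_{r-1}|}$. Append the hyperplane $\{x:\langle e_r,x\rangle=\delta\}$ to obtain $\sigma_r$. By orthogonality,

$$c(\sigma_r)=c(\tau_{r-1})+\delta^2<\eta_r.$$

Let $\tau_r$ be the extension of $\sigma_r$ given by the induction hypothesis with parameters $\eta_r$, $\ell+\varepsilon$ and $\min\{\varepsilon,\theta\delta\}$.

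We claim that $\rho=\tau_B$ has the required property. By (2.10), there is a path $w$ on $[a,|\rho|]$ that starts at $x_a$ and has length at most $\varepsilon/2$. Given the weights $\lambda_t$, put

$$\lambda_t'=\lambda_t+\|w_{t+1}-w_t\|,\qquad a\le t<|\rho|.$$

These weights sum to at most $\ell+\varepsilon$. By (2.11), there is $r$ such that

$$\sum_{|\tau_{r-1}|\le t<|\tau_r|}\lambda_t'\le\theta\delta . \tag{2.12}$$

Apply the property of $\tau_r$ to the weights $\lambda_t'$, $|\sigma_r|\le t<|\tau_r|$. It gives a time $n$, together with points and vectors that we relabel $z_1,\dots,z_{k+1}$ and $f_2,\dots,f_{k+1}$. Put $z_0=w_n$ and $f_1=e_r/\delta$.

Condition (a) holds for $z_1,\dots,z_{k+1}$ by the induction hypothesis. It holds for $z_0$ by Step 1, since $\|w_n-x_a\|\le\varepsilon/2$.

For $j\ge1$, the point $z_j$ lies within $\theta\delta$ of the last hyperplane of $\sigma_r$. Thus $|\langle f_1,z_j\rangle-1|\le\theta$. With the induction hypothesis, this proves (b) for $j\ge1$.

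Finally, let $u$ be any path on $[|\tau_{r-1}|,n]$ with steps bounded by $\lambda_t'$. Its initial point is orthogonal to $e_r$, so $|\langle f_1,u_n\rangle|\le\theta$ by (2.12). The same bound holds for $f_2,\dots,f_{k+1}$ by the induction hypothesis. This proves (c). Taking $u=w$ proves (b) for $j=0$.

*Step 3.* Apply Step 2 to the empty sequence with $k=m+1$ and zero weights. By (b), each entry of the matrix

$$\big(\langle f_i,z_j-z_{j-1}\rangle\big)_{i,j=1}^{m+1}$$

is within $2\theta$ of the corresponding entry of the identity. Since $2\theta(m+1)^2=\frac12$, Lemma 1.4 shows that its rank is $m+1$. This contradicts $\dim V_n\le m$. □

Next we give the quantitative lower bounds.

**Theorem 2.5.** *Let $2\le p<\infty$, $K\ge2$ and $N\ge3$. Consider a method with $m_n\le m$ for $n\le N$, and let $\dim H\ge m+3$. Assume that (1.5) holds whenever $T_0,\dots,T_{N-1}$ are projections onto hyperplanes with a common point in the unit ball. Then*

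$$m\ge\frac{\log N}{86\log K}\quad\text{if }p=2,\qquad m\ge\frac{\log\log N}{\log(p-1)}-c_{p,K}\quad\text{if }p>2, \tag{2.13}$$

*where $c_{p,K}$ depends only on $p$ and $K$.*

*Proof.* Consider a run of $N$ steps in $X$ whose hyperplanes have a common point of norm at most $\frac12$. Lemma 2.3 and (1.5) give

$$\sum_{n<N}d(x_n,G_n)^p\le K^p,\qquad\sum_iD(n_i,n_{i+1})^p\le(2K)^p \tag{2.14}$$

for every increasing sequence of times. Put $\Lambda=4(2K)^p$.

*Step 1. For $0<\varepsilon\le1$, every such run admits a path $u$ on $[0,N]$ of length at most $\Lambda\varepsilon^{1-p}$ with $\|u_n-x_n\|\le2\varepsilon$ for all $n$.*

Put $a_0=0$. As long as it exists, let $a_{j+1}$ be the first $n\in(a_j,N]$ with $D(a_j,n)>\varepsilon$. On each interval $[a_j,a_{j+1}-1]$, and on the final interval ending at $N$, choose a path of length at most $\varepsilon$ starting at $x_{a_j}$. On that interval both $u_n$ and $x_n$ lie within $\varepsilon$ of $x_{a_j}$.

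Write $D_j=D(a_j,a_{j+1})$. The $j$th piece, together with its jump to $x_{a_{j+1}}$, has length at most

$$2\varepsilon+D_j\le3\varepsilon^{1-p}D_j^p .$$

By (2.14), the total length is at most $3(2K)^p\varepsilon^{1-p}+\varepsilon\le\Lambda\varepsilon^{1-p}$.

*Step 2.* Fix numbers $\theta_k\in(0,\frac12]$, $k\ge1$, and put $\varepsilon_1=1$. Let $\delta_k$ be the largest integer power of $2$ not exceeding $\theta_k\varepsilon_k^{p-1}/\Lambda$, and put $\varepsilon_{k+1}=\theta_k\delta_k$. Both $\{\varepsilon_k\}$ and $\{\delta_k\}$ decrease at least by a factor of $2$ at each step, and $\delta_1\le1/64$. We claim that, for every $M\ge1$,

$$N\ge(K/\varepsilon_{M+1})^p\quad\Longrightarrow\quad m\ge M-44\sum_{k=1}^M\theta_k . \tag{2.15}$$

Assume the inequality on the left. Put $J=1/(4\delta_M^2)$ and $d_k=\delta_k^2/\delta_M^2$ for $k\le M$. These are integers, $J$ is even, and $d_k/J=4\delta_k^2\le\frac12$. Choose orthonormal vectors $e_1,\dots,e_J\in X$ orthogonal to $v_0$. Let $P_i$ be the orthogonal projection onto the span of $e_1,\dots,e_i$, and put

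$$q=\delta_M(e_1+\dots+e_J),\qquad\|q\|=\tfrac12 .$$

We build a run in stages $i=1,\dots,J$. In stage $i$, as long as $\|P_i(x_n-q)\|>\varepsilon_{M+1}$, let $G_n$ be the hyperplane through $q$ orthogonal to $P_i(x_n-q)$. Each such step has $d(x_n,G_n)>\varepsilon_{M+1}$. By (2.14), fewer than $N$ such steps occur. So the stages end at times $t_1\le\dots\le t_J<N$. Put $t_0=0$, and complete the run with arbitrary hyperplanes through $q$. By construction,

$$\|P_i(x_{t_i}-q)\|\le\varepsilon_{M+1},\qquad e_j\perp V_{t_i}\quad(j>i). \tag{2.16}$$

For $1\le l\le M+1$, let $u^l$ be the path from Step 1 with $\varepsilon=\varepsilon_l$. For $J/2<i\le J$ and $1\le k\le M$, put

$$f_{k,i}=\frac{e_{i-d_k+1}+\dots+e_i}{\delta_k\sqrt{d_k}},\qquad E_{kl}(i)=\langle f_{k,i},u^l_{t_i}\rangle-\mathbf 1_{\{l>k\}} .$$

Note that $\|f_{k,i}\|=1/\delta_k$ and $\langle f_{k,i},q\rangle=1$.

If $l>k$, then Step 1 and (2.16) give $|E_{kl}(i)|\le3\varepsilon_l/\delta_k$. Hence

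$$\sum_{l>k}|E_{kl}(i)|\le6\varepsilon_{k+1}/\delta_k=6\theta_k . \tag{2.17}$$

If $l\le k$, we use $f_{k,i}\perp V_{t_{i-d_k}}$ to get

$$|E_{kl}(i)|\le\|u^l_{t_i}-u^l_{t_{i-d_k}}\|/\delta_k.$$

Each step of $u^l$ belongs to at most $d_k$ of the intervals $[t_{i-d_k},t_i)$. So the average of $|E_{kl}(i)|$ over $J/2<i\le J$ is at most

$$\frac{2d_k}{J}\cdot\frac{\Lambda\varepsilon_l^{1-p}}{\delta_k}=8\Lambda\delta_k\varepsilon_l^{1-p}.$$

The sum of these bounds over $l\le k$ is at most $16\Lambda\delta_k\varepsilon_k^{1-p}\le16\theta_k$. Together with (2.17), this shows that some $i$ satisfies

$$\sum_{k,l}|E_{kl}(i)|\le22\sum_{k=1}^M\theta_k.$$

For this $i$, consider the matrix

$$\big(\langle f_{k,i},\,u^{l+1}_{t_i}-u^l_{t_i}\rangle\big)_{k,l=1}^M=I+\big(E_{k,l+1}(i)-E_{kl}(i)\big)_{k,l=1}^M .$$

Its rank is at most $\dim V_{t_i}\le m$. Lemma 1.4 now gives (2.15).

*Step 3.* By construction, $\varepsilon_{k+1}\ge\theta_k^2\varepsilon_k^{p-1}/(2\Lambda)$.

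If $p=2$, take $\theta_k=1/100$ and $M=2m$. The conclusion of (2.15) is then false, so $N<(K/\varepsilon_{2m+1})^2$. Since $2\Lambda/\theta_k^2=320000K^2\le K^{21}$, we obtain $N<K^{2+84m}\le K^{86m}$.

If $p>2$, take $\theta_k=2^{-k}/100$ and $M=m+1$. Again the conclusion of (2.15) is false, so $N<(K/\varepsilon_{m+2})^p$. Iterating the recursion gives

$$\log\frac1{\varepsilon_{m+2}}\le(p-1)^{m+1}\sum_{k\ge1}\frac{\log(2\Lambda/\theta_k^2)}{(p-1)^k}.$$

The series converges because its numerators grow linearly in $k$. Thus $\log N\le c\,(p-1)^m$, where $c$ depends only on $p$ and $K$. This proves (2.13). □

Let $M_p(N,K)$ be the least value of $\max_{n\le N}m_n$ among methods that are $(p,K)$-stable up to time $N$.

**Corollary 2.6.** *Let $H$ be infinite-dimensional and $L\ge1$.*

(i) *A nondecreasing sequence of positive integers is the memory of a convergent method if and only if it is unbounded.*

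(ii) *If $K\ge7(L+1)$ and $N\ge3$, then*

$$\frac{\log N}{86\log K}\le M_2(N,K)\le4+\frac{2\log N}{\log K}.$$

(iii) *If $2<p<\infty$ and $K\ge\max\{7(L+1),\,4(1-2^{2-p})^{-1/p}\}$ are fixed, then*

$$M_p(N,K)=\frac{\log\log N}{\log(p-1)}+O(1)\qquad(N\to\infty).$$

*The upper bounds are attained by methods that do not depend on $N$.*

*Proof.* The lower bounds follow from Theorems 2.4 and 2.5. With $C=H$ and $x_0=0$, Algorithm 2.1 is a method with $m_0=1$ and memory (2.4). On inputs for which the projection is undefined, we let it keep $x_n$. Its lists can be padded with zeros.

For (i), let $\{\mu_n\}$ be nondecreasing and unbounded. Choose $n_k\ge1$ with $\mu_{n_k}\ge k+2$, and take $h_k\downarrow0$ with $h_k\le\gamma^2/n_k^2$. If $h_k>\gamma^2/n^2$, then $n>n_k$, so $k\le\mu_n-2$. Hence $m_n\le\mu_n$, and Theorem 2.2(ii) applies.

In (ii) and (iii), the residual bound in (1.5) holds because $2+\gamma^{-2}\le K^2$ and $p\ge2$. For (ii), use Theorem 2.2(iii) with $b=\lceil K\rceil$. Then $8b\le K^2$ and

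$$m_n\le2+\frac{2\log(n/\gamma)}{\log b}\le4+\frac{2\log n}{\log K}.$$

For (iii), use Theorem 2.2(iv). There $h_k>\gamma^2/n^2$ implies $(p-1)^k<\log_2(n/\gamma)$, so $m_n\le2+\log\log_2(n/\gamma)/\log(p-1)$. □

**Corollary 2.7.** *If $H=\mathbb R^d$, then the least constant memory of a convergent method lies between $d-2$ and $d$.*

*Proof.* Theorem 2.4 excludes $m\le d-3$. For the upper bound, run Algorithm 2.1 and store a basis of the span of $x_0,\dots,x_n$, padded with zeros. Select this basis greedily from the list formed by $x_n$ followed by the previous basis. The first stored vector is then $x_n$, because $x_n=0$ only if all earlier iterates vanish. Keep the coordinates of the checkpoints in the record. □

**Remark 2.8.** Algorithm 2.1 reaches the same limit as Theorem CW, for finite or countable families in any order in which every member recurs infinitely often. It needs only an arbitrarily slowly growing number of half-spaces. Theorem 2.4 does not conflict with the convergence of CQ schemes for a fixed cyclic family, since its hyperplanes need not recur. For cyclic families the obstruction is quantitative: by Theorem 2.5, if a method with $m$ vectors, in dimension at least $m+3$, is $(2,K)$-stable with $K\ge2$ on all families of $N$ mappings, then $K\ge N^{1/(86m)}$. Our lower bounds use both determinism and condition (1.4). We do not know whether they extend to randomized methods facing a sequence of mappings fixed in advance.
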